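\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}

\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{problem}{Problem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}

\newcommand{\1}{\mathbf 1}
\newcommand{\Prob}{\mathbb P}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}

\title{The exact price of anarchy of information design\\ on a priori equivalent parallel links}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Private route recommendations are known to induce the system optimum on two parallel links whose affine delays have known slopes and i.i.d.\ uniform free-flow terms. We determine how much of this efficiency remains when the whole delay function of each link is random. For $n$ parallel links with i.i.d.\ affine delay functions, we prove that the worst-case price of anarchy of the optimal private policy is exactly $4/(4-(n-1)n^{-n/(n-1)})$. This is $16/15$ for two links and increases to $4/3$. For exchangeable affine links the exact value is $4n/(3n+1)$. For two affine links with equal expected free-flow delays it is $16/15$ if the links are independent and $8/7$ in general. Finally, for two i.i.d.\ links with delays $af^d+b$ we find the exact value for every $d\ge1$. It stays below $4/3$, while the inefficiency of the best public policy is unbounded in $d$. The coefficients are assumed non-negative and integrable, with no further condition on their support.
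\end{abstract}

\begin{keywords}
Information design, Bayesian routing games, price of anarchy.
\end{keywords}

\section{Introduction}\label{sec:intro}

When the users of a transportation network choose their routes selfishly, the total travel time can exceed its minimum by a factor $4/3$ if delays are affine \cite{rt}, and by a factor that grows without bound with the degree if they are polynomial \cite{rough03}. If the delays are random, a planner who observes them can try to reduce this loss by recommending a route to each user in private. The recommendations must be \emph{obedient}: each user must be willing to follow hers, given what it reveals about the network.

This form of information design was studied in \cite{das,tava}, and its computation in \cite{zhu}. Worst-case comparisons of information policies are given in \cite{massicot,nachbar}. In particular, Nachbar and Xu \cite[Sec.~4.4]{nachbar} construct a prior on four parallel links for which the best private policy is as inefficient as selfish routing can be. Better guarantees must therefore come from assumptions on the prior. Cianfanelli, Ambrogio and Como \cite{cac} give conditions under which the system optimum itself is obedient on two affine links. The same authors extend these to parallel networks in \cite{acc24}, and to networks with injective link-path incidence matrix and known slopes in \cite{acc25}.

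Two findings of \cite{cac} concern links that are equivalent a priori. First, the optimum is achieved for all known slopes if the free-flow delays are i.i.d.\ uniform \cite[Thm.~3]{cac}. Second, under a support condition, it is achieved if the expected free-flow delays are equal and the slopes are independent of the difference of the free-flow delays. It is noted there that the second statement may fail without this independence, and the size of the loss when the optimum is not achievable is left open. The dependent case is a natural one, since a road may be either a short street that congests easily or a long highway that does not.

We compute the worst-case loss exactly, allowing any dependence between the slope and the free-flow delay of a link. For $k\ge1$, let
\begin{equation}\label{eq:gamma}
\gamma_k=\max_{q\in[0,1]}q(1-q^k)=k(k+1)^{-(k+1)/k}.
\end{equation}
The classical price of anarchy for polynomials of degree $d$ is $1/(1-\gamma_d)$ \cite{rough03}. For $n$ i.i.d.\ parallel links with delays $af^d+b$, we construct a prior for which the best policy has price of anarchy
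\begin{equation}\label{eq:formula}
\frac1{1-\gamma_{n-1}\gamma_d}.
\end{equation}
Our main result is that no i.i.d.\ prior is worse, for every $n$ when $d=1$ and for every $d$ when $n=2$. Table~\ref{tab} lists these values together with those for weaker notions of equivalence. To our knowledge, no upper bound below the classical one was known for any of these classes.

\begin{table}[t]
\caption{Exact worst-case price of anarchy on parallel links. Delays are affine except in the last row. Balanced means equal expected free-flow delays.}
\label{tab}
\centering
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{llll}
\hline
Links & Prior & Value & Theorem\\
\hline
$n\ge2$ & i.i.d. & $4/(4-\gamma_{n-1})$ & \ref{thm:iid}\\
$2$ & independent, balanced & $16/15$ & \ref{thm:two}\\
$n\ge2$ & exchangeable & $4n/(3n+1)$ & \ref{thm:dep}\\
$2$ & balanced & $8/7$ & \ref{thm:dep}\\
$n\ge3$ & balanced & $4/3$ & \ref{thm:dep}\\
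$2$ & i.i.d., degree $d$ & $4/(4-\gamma_d)$ & \ref{thm:deg}\\
\hline
\end{tabular}
\end{table}

Since the system optimum need not be obedient here, the upper bounds require other policies. In the affine case we interpolate between the optimum and the policy that most penalizes a user who ignores her recommendation. If this penalty is large, little is lost. If it is small, the links have almost equal delays under a fixed flow, and the assumptions on the prior limit what the optimum can save over that flow.

Section~\ref{sec:model} describes the model and the planner's problem. Section~\ref{sec:results} contains the lower bounds and the matching upper bounds. Section~\ref{sec:conclusion} states what remains open.

\subsection{Notation}
We write $v'$ for the transpose of $v$, $\1$ for the all-ones vector, and $[y]_+=\max\{y,0\}$. The simplex is $\Delta=\{f\in\R_+^n:\1'f=1\}$, and its center is $u=\1/n$. For an event $S$, $\E[X;S]$ is the expectation of $X$ times the indicator of $S$.

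\section{Model and problem formulation}\label{sec:model}
We use the model of \cite{cac}, specialized to parallel links.

\subsection{Model}
A unit mass of non-atomic users travels on $n\ge2$ parallel links. Link $e$ has delay
$$
\tau_e(f_e)=a_ef_e^d+b_e,
$$
where $d\ge1$ is fixed and the pair $\theta_e=(a_e,b_e)$ is random, non-negative and integrable. The network state is $\theta=(\theta_1,\dots,\theta_n)$, and its law is the prior. We let $\tau(f)$ denote the vector of delays under a flow $f$ in $\Delta$.

\begin{definition}
The prior is \emph{balanced} if $\E[b_1]=\dots=\E[b_n]$. It is \emph{exchangeable}, \emph{independent} or \emph{i.i.d.}\ if the sequence $\theta_1,\dots,\theta_n$ has that property.
\end{definition}

An i.i.d.\ prior is exchangeable, and an exchangeable prior is balanced. None of these properties restricts the joint law of $a_e$ and $b_e$ on a single link.

The system optimum $f^*(\theta)$ minimizes $f'\tau(f)$ over $\Delta$. In case of ties we take the minimizer of least Euclidean norm, so that $f^*$ is measurable and commutes with relabelings of the links.

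\subsection{Problem formulation}
A policy is a measurable map $\pi$ from states to $\Delta$, where $\pi_e(\theta)$ is the fraction of users advised to take link $e$. We omit the argument $\theta$, and we regard vectors in $\Delta$ as constant policies. The cost of $\pi$ is $C(\pi)=\E[\pi'\tau(\pi)]$. By the revelation principle (see \cite{bm} and \cite[Thm.~1]{acc25}), the planner faces the following problem.

\begin{problem}\label{prob}
Minimize $C(\pi)$ over the obedient policies, that is, those satisfying
\begin{equation}\label{eq:ob}
\E\big[\pi_i\big(\tau_i(\pi_i)-\tau_j(\pi_j)\big)\big]\le0\qquad\forall i,j.
\end{equation}
\end{problem}

\begin{definition}[Price of anarchy]
Let $\hat C$ be the infimum in Problem~\ref{prob} and $C^*=C(f^*)$. Then $PoA=\hat C/C^*$. If $C^*=0$, then $f^*$ is obedient and we set $PoA=1$.
\end{definition}

For $p$ in $\Delta$, define
$$
G_p(\pi)=\E[(\pi-p)'\tau(\pi)].
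$$
This is the gain of a user who ignores her recommendation and draws a link from $p$. Multiplying \eqref{eq:ob} by $p_j$ and summing over $i$ and $j$ shows that every obedient policy satisfies $G_p(\pi)\le0$. In two cases these weaker constraints determine $\hat C$. The symmetrization in the next proof follows Dughmi and Xu \cite{dx}.

\begin{lemma}\label{lem:dual}
Let $d=1$. Suppose that either $n=2$ and $Q=\Delta$, or the prior is exchangeable and $Q=\{u\}$. Then
$$
\hat C=\sup_{p\in Q,\ s\ge0}\ \min_\pi\ \{C(\pi)+sG_p(\pi)\},
$$
where the minimum is over all policies.
\end{lemma}

\begin{proof}
The policies form a convex, weakly compact subset of $L^2(\Prob;\R^n)$. On this set $C$ and $G_p$ are convex, and they are norm-continuous by dominated convergence. Hence they are weakly lower semicontinuous. Moreover, $C+sG_p$ is affine in the vector $sp$, which ranges over a convex cone. Sion's theorem \cite{sion} allows one to exchange a minimum over a compact convex set with a supremum over a convex set, for a function that is convex and lower semicontinuous in the first variable and concave and continuous in the second. Thus the right-hand side equals
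\begin{equation}\label{eq:relaxed}
\min\{C(\pi):G_p(\pi)\le0\ \ \forall p\in Q\}\le\hat C.
\end{equation}

If $n=2$, the constraints for $p=(0,1)$ and $p=(1,0)$ are exactly \eqref{eq:ob}, so equality holds.

If the prior is exchangeable, take a minimizer $\pi$ in \eqref{eq:relaxed} and average the policies $P'\pi(Pa,Pb)$ over all permutation matrices $P$. Each has the same values of $C$ and $G_u$ as $\pi$, so by convexity the average is again a minimizer. It commutes with relabelings. Hence the left-hand sides of \eqref{eq:ob} with $i\ne j$ are all equal. Their sum is $nG_u\le0$, so the average is obedient.
\end{proof}

\section{Information design on a priori equivalent links}\label{sec:results}
Section~\ref{sec:lower} constructs the extremal priors. Section~\ref{sec:cert} gives a criterion for upper bounds with affine delays, which we apply in Sections~\ref{sec:ind} and~\ref{sec:dep}. Section~\ref{sec:deg} treats higher degrees.

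\subsection{Priors under which recommendations do not help}\label{sec:lower}
Call a link \emph{wide} if $\tau_e(f_e)=1$ and \emph{narrow} if $\tau_e(f_e)=(nf_e)^d$. These are the two links of Pigou's example, scaled so that both have delay $1$ at flow $1/n$.

\begin{proposition}\label{prp:lower}
For all $n\ge2$ and $d\ge1$, there exist
\begin{enumerate}
\item[(i)] an i.i.d.\ prior with $PoA=1/(1-\gamma_{n-1}\gamma_d)$;
\item[(ii)] an exchangeable prior with $PoA=1/(1-\frac{n-1}{n}\gamma_d)$.
\end{enumerate}
\end{proposition}

\begin{proof}
Let every link be wide or narrow in every state. The policy $u$ is obedient. For any obedient $\pi$,
$$
0\ge G_u(\pi)=\sum_e\E\big[(\pi_e-1/n)(\tau_e(\pi_e)-1)\big].
$$
Each integrand is non-negative and vanishes only if $\tau_e(\pi_e)=1$. Hence all delays equal $1$ almost surely, and $\hat C=1$.

In a state with $k$ narrow links, the cost of a flow $f$ is
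$$
1-\sum_{e\text{ narrow}}f_e\big(1-(nf_e)^d\big).
$$
If $k<n$, each term of the sum can be given its maximal value $\gamma_d/n$ with $f_e<1/n$, and a wide link carries the remaining flow. The optimal cost is then $1-\gamma_dk/n$. If $k=n$, it is $1$ by convexity.

For (i), let the links be narrow independently with probability $q$. Then $C^*=1-\gamma_d(q-q^n)$, and we choose $q$ so that $q-q^n=\gamma_{n-1}$. For (ii), let exactly one link, chosen uniformly, be wide.
\end{proof}

\begin{remark}
The first step is the monotonicity argument behind the uniqueness of correlated equilibria in games with a smooth, strictly concave potential \cite{neyman}. It uses only $G_u\le0$. The lower bounds therefore persist if the planner randomizes over flows, or if users must decide whether to obey before seeing their recommendation.
\end{remark}

\subsection{Affine delays and arbitrary prior}\label{sec:cert}
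Let $d=1$ and fix $p$ in $\Delta$. Define
$$
r_e=a_ep_e,\qquad m_e=\tau_e(p_e)=r_e+b_e,\qquad\mu=\E[p'm].
$$
For bounded random vectors, let $\langle v,w\rangle=\E[\sum_ea_ev_ew_e]$ and $\|v\|^2=\langle v,v\rangle$.

We also need the flow $f^0$ that would be optimal if $b$ were zero. If all slopes are positive, let $H=(\sum_e1/a_e)^{-1}$ and $f^0_e=H/a_e$. Otherwise, let $H=0$ and let $f^0$ be uniform on the links with zero slope. In both cases $a_ef_e^0=H$ for every $e$. Since $f^0_e\ge p_e$ for some $e$, we have $H\ge\min_er_e$. Set
$$
z=p-f^0,\qquad\rho=\|z\|.
$$
From $r_e=a_ez_e+H$ we get $\E[r'v]=\langle z,v\rangle$ whenever $\1'v=0$. In particular,
\begin{equation}\label{eq:rho}
\rho^2=\E[r'z]=\E[p'r-H]\le\E[p'r-\min_er_e]\le\mu.
\end{equation}
Moreover, every policy satisfies
\begin{align}
G_p(\pi)&=\E[m'(\pi-p)]+\|\pi-p\|^2,\label{eq:G}\\
C(\pi)&=\mu+\langle z,\pi-p\rangle+G_p(\pi).\label{eq:C}
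\end{align}

The next result reduces an upper bound to the construction of one test policy, which need not be obedient.

\begin{proposition}\label{prp:cert}
Let $d=1$, $p\in\Delta$ and $\gamma\in[0,1]$. Suppose that some policy $\tilde\pi$ satisfies
\begin{equation}\label{eq:cert}
\|\tilde\pi-p\|\le\rho,\qquad\rho^2-\E[m'(p-\tilde\pi)]\le\gamma\mu.
\end{equation}
Then, for every $s\ge0$,
$$
\min_\pi\{C(\pi)+sG_p(\pi)\}\le\frac{4}{4-\gamma}\,C^*.
$$
\end{proposition}

\begin{proof}
Let $g$ minimize $G_p$ over all policies. Since $G_p(p)=0$, we can write $G_p(g)=-\nu^2/4$ with $\nu\ge0$. By \eqref{eq:G}, for every policy $\pi$ and $\sigma$ in $(0,1]$,
\begin{multline}\label{eq:quad}
G_p(\sigma\pi+(1-\sigma)g)=\sigma G_p(\pi)-(1-\sigma)\nu^2/4\\
-\sigma(1-\sigma)\|\pi-g\|^2.
\end{multline}

\emph{Step 1: a lower bound on $C^*$.}
The left-hand side of \eqref{eq:quad} is at least $-\nu^2/4$. Adding $\nu^2/4$, dividing by $\sigma$ and letting $\sigma\to0$ gives
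$$
G_p(\pi)\ge\|\pi-g\|^2-\nu^2/4.
$$
With $\pi=p$, this yields $\|g-p\|\le\nu/2$. With $\pi=f^*$, it yields, by \eqref{eq:C} and the Cauchy--Schwarz inequality,
\begin{align}
C^*&\ge\mu+\langle z,g-p\rangle+\langle z,f^*-g\rangle+\|f^*-g\|^2-\tfrac{\nu^2}{4}\nonumber\\
&\ge\mu-\tfrac{\rho\nu}{2}-\tfrac{\rho^2}{4}-\tfrac{\nu^2}{4}=\mu-\tfrac{(\rho+\nu)^2}{4}.\label{eq:low}
\end{align}

\emph{Step 2: interpolation.}
Let $\sigma=1/(1+s)$ and $\pi=\sigma f^*+(1-\sigma)g$. By \eqref{eq:C} and \eqref{eq:quad},
\begin{align*}
&C(\pi)+sG_p(\pi)-C^*\\
&\quad=(1-\sigma)\Big(\langle z,g-f^*\rangle-\|g-f^*\|^2-\frac{\nu^2}{4\sigma}\Big)\\
&\quad\le\frac{1-\sigma}{4}\Big(\rho^2-\frac{\nu^2}{\sigma}\Big).
\end{align*}
If $\nu\ge\rho$, this is non-positive and the claim follows. Assume from now on that $\nu<\rho$. Since $\sigma\rho^2+\nu^2/\sigma\ge2\rho\nu$,
\begin{equation}\label{eq:up}
C(\pi)+sG_p(\pi)\le C^*+\ell,\qquad\ell=(\rho-\nu)^2/4.
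\end{equation}

\emph{Step 3: the test policy.}
For $t$ in $(0,1]$, we have $G_p(p+t(\tilde\pi-p))\ge-\nu^2/4$. By \eqref{eq:G} and \eqref{eq:cert},
$$
\E[m'(p-\tilde\pi)]\le t\rho^2+\frac{\nu^2}{4t}.
$$
Taking $t=\nu/(2\rho)$, or $t\to0$ if $\nu=0$, bounds the left-hand side by $\rho\nu$. Hence \eqref{eq:cert} gives $\rho(\rho-\nu)\le\gamma\mu$. We claim that
\begin{equation}\label{eq:claim}
(\rho-\nu)^2+\gamma\rho\nu\le\gamma\mu.
\end{equation}
The left-hand side equals $\rho(\rho-\nu)-\nu((1-\gamma)\rho-\nu)$, which proves \eqref{eq:claim} if $\nu\le(1-\gamma)\rho$. Otherwise $0<\rho-\nu<\gamma\rho$, so the left-hand side is at most $\gamma\rho^2$, and \eqref{eq:rho} applies.

By \eqref{eq:low}, $C^*+\ell\ge\mu-\rho\nu$. Thus \eqref{eq:claim} implies $4\ell\le\gamma(C^*+\ell)$, that is, $C^*+\ell\le4C^*/(4-\gamma)$. Together with \eqref{eq:up}, this proves the statement.
\end{proof}

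\begin{remark}\label{rem:opt}
If the prior is balanced with $\E[b_e]=\beta$, then \eqref{eq:rho} gives
\begin{equation}\label{eq:f0}
\rho^2-\E[m'z]=-\E[b'z]=\E[b'f^0]-\beta.
\end{equation}
For $n=2$, the right-hand side is $\E[f_1^0(b_1-b_2)]$, which vanishes if $a$ is independent of $b_1-b_2$. In that case \eqref{eq:cert} holds with $\tilde\pi=f^0$ and $\gamma=0$ for every $p$, so $PoA=1$ by Lemma~\ref{lem:dual}. This recovers the two findings of \cite{cac} quoted in Section~\ref{sec:intro}, without the support condition.
\end{remark}

\subsection{Affine delays and independent links}\label{sec:ind}
We begin with two links, which need not have the same law.

\begin{theorem}\label{thm:two}
Let $d=1$ and $n=2$. The maximum of $PoA$ over independent balanced priors is $16/15$.
\end{theorem}

\begin{proof}
Proposition~\ref{prp:lower}(i) gives the lower bound, since $\gamma_1=1/4$. The upper bound is proved in the Appendix.
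\end{proof}

\begin{theorem}\label{thm:iid}
Let $d=1$ and $n\ge2$. The maximum of $PoA$ over i.i.d.\ priors is
$$
\frac{4}{4-\gamma_{n-1}}=\frac{4}{4-(n-1)\,n^{-n/(n-1)}}.
$$
\end{theorem}

\begin{proof}
By Proposition~\ref{prp:lower}(i) and Theorem~\ref{thm:two}, only the upper bound for $n\ge3$ remains. By Lemma~\ref{lem:dual} and Proposition~\ref{prp:cert}, it suffices to satisfy \eqref{eq:cert} with $p=u$ and $\gamma=\gamma_{n-1}$. Note that $\gamma\ge\gamma_2=2/(3\sqrt3)>1/n$, and that the $m_e$ are i.i.d.\ with mean $\mu$.

Let $q(y)=\Prob(r_1>y)$. Using \eqref{eq:rho}, independence and $r_1\le m_1$,
\begin{align*}
\rho^2&\le\int_0^\infty\big(q(y)-q(y)^n\big)\,dy\\
&\le\int_0^\infty\min\{\Prob(m_1>y),\gamma\}\,dy=:T.
\end{align*}
We have $T\ge\gamma\mu$, because $\min\{q,\gamma\}\ge\gamma q$ on $[0,1]$. If $T=0$, then $\tilde\pi=u$ satisfies \eqref{eq:cert}, so assume $T>0$.

The test policy moves flow away from the links whose delay $m_e$ lies in the top fraction $\gamma$ of its distribution. Choose a threshold $y_0$ and a function $\chi$ with values in $[0,1]$, equal to $0$ below $y_0$ and to $1$ above $y_0$, such that $\chi_e=\chi(m_e)$ has mean $\gamma$. Then $\E[\chi_1;m_1>y]=\min\{\Prob(m_1>y),\gamma\}$ for all $y$, so $\E[m_1\chi_1]=T$. Define
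$$
w_e=\frac{\chi_e-\bar\chi_e}{n},\qquad\bar\chi_e=\frac1{n-1}\sum_{j\ne e}\chi_j.
$$
Since $\1'w=0$ and $w_e\le1/n$, the map $u-w$ is a policy.

The variable $\bar\chi_1$ is independent of $\theta_1$ and has mean $\gamma$. Its variance is at most $\gamma(1-\gamma)/(n-1)$, which is at most $\gamma^2$ because $\gamma\ge1/n$. Therefore $\E[m'w]=T-\gamma\mu$. Using $a_1=nr_1\le nm_1$ and $\chi_1^2\le\chi_1$, we also get
\begin{align*}
\|w\|^2&\le\E[m_1(\chi_1-\bar\chi_1)^2]\le\E[m_1(\chi_1-\gamma)^2]+\gamma^2\mu\\
&\le(1-2\gamma)T+2\gamma^2\mu\le T.
\end{align*}
As $\rho^2\le T$, the map $\tilde\pi=u-(\rho^2/T)w$ is a policy. It satisfies $\|\tilde\pi-u\|^2\le\rho^4/T\le\rho^2$ and
$$
\rho^2-\E[m'(u-\tilde\pi)]=\frac{\rho^2}{T}\,\gamma\mu\le\gamma\mu,
$$
which is \eqref{eq:cert}.
\end{proof}

\begin{remark}
The value in Theorem~\ref{thm:iid} is about $1.067$ for $n=2$, $1.106$ for $n=3$ and $1.211$ for $n=10$. As $n$ grows, it equals $\frac43-(\frac49+o(1))\frac{\ln n}{n}$. Hence no guarantee below $4/3$ holds for all $n$, even for i.i.d.\ links with two possible states each.
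\end{remark}

\subsection{Affine delays and dependent links}\label{sec:dep}
We now drop independence across links.

\begin{theorem}\label{thm:dep}
Let $d=1$.
\begin{enumerate}
\item[(i)] For $n\ge2$, the maximum of $PoA$ over exchangeable priors is $4n/(3n+1)$.
\item[(ii)] For $n=2$, the maximum over balanced priors is $8/7$.
\item[(iii)] For $n\ge3$, the supremum over balanced priors is $4/3$, even if the slopes are deterministic.
\end{enumerate}
\end{theorem}

\begin{proof}
The lower bounds in (i) and (ii) follow from Proposition~\ref{prp:lower}(ii). For the upper bounds, let $\E[b_e]=\beta$ for all $e$ and fix any $p$ in $\Delta$. By \eqref{eq:rho}, $\rho^2\le\mu-\beta$. By \eqref{eq:f0} and $b'f^0\le\1'b$, we have $\rho^2-\E[m'z]\le(n-1)\beta$. The policy $\tilde\pi=p-z/n$ thus satisfies $\|\tilde\pi-p\|\le\rho$ and
$$
\rho^2-\E[m'(p-\tilde\pi)]\le\tfrac{n-1}{n}(\mu-\beta)+\tfrac{n-1}{n}\beta=\tfrac{n-1}{n}\mu.
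$$
Lemma~\ref{lem:dual} and Proposition~\ref{prp:cert} with $\gamma=(n-1)/n$ give (i) and (ii).

For (iii), recommending the full-information equilibrium is obedient, and in each state its cost is at most $4/3$ times the optimum \cite{rt}. For the lower bound, let $a=(1,0,\dots,0)$ and $M>0$, and let $b$ take the values
$$
(0,1,M+1,\dots,M+1),\qquad(M+1,M,0,\dots,0)
$$
with probability $1/2$ each. This prior is balanced and $C^*=3/8$. Let an obedient policy use the flow $f$ in the first state and $g$ in the second, and put $t=1-f_1\ge f_2$. Constraint \eqref{eq:ob} with $(i,j)=(2,1)$ gives $f_2t\le g_2(1+g_1)\le2g_2$. Twice the cost of the policy is therefore at least
\begin{align*}
&(1-t)^2+t+M(t-f_2)+Mg_2\\
&\qquad\ge1-t+\Big(1+\frac M2\Big)t^2\ge1-\frac1{2M+4}.
\end{align*}
Letting $M\to\infty$ proves (iii).
\end{proof}

\begin{remark}
The value in (i) coincides with the guarantee $4/(3+\alpha)$ of a Stackelberg leader who controls a fraction $\alpha=1/n$ of the traffic on affine parallel links \cite{rough04}. The example in (iii) is in the spirit of \cite[Sec.~4.4]{nachbar}. It shows that (ii) is special to two links.
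\end{remark}

\subsection{Non-linear delays and two i.i.d.\ links}\label{sec:deg}
For $d>1$ the obedience constraints need not be convex, so we construct an obedient policy directly. As in Stackelberg routing \cite{rough04}, it reserves some flow on each link and lets the rest equalize the delays as far as possible. The constant $\gamma_d$ enters as in \cite{css}.

\begin{theorem}\label{thm:deg}
Let $n=2$ and $d\ge1$. The maximum of $PoA$ over i.i.d.\ priors is $4/(4-\gamma_d)$, which is less than $4/3$.
\end{theorem}

\begin{proof}
The lower bound is Proposition~\ref{prp:lower}(i). For the upper bound, in each state name the links $i,j$ so that $f^*_i\le1/2$. Let $\pi_i$ be the smallest point of $[f_i^*,1/2]$ with $\tau_i(\pi_i)\ge\tau_j(1-\pi_i)$, or $1/2$ if there is none, and let $\pi_j=1-\pi_i$. Write $T_e=\tau_e(\pi_e)$ and $m_e=\tau_e(1/2)$.

In every state, either $\pi=u$, or $\pi_i<\pi_j$ and $T_i\ge T_j\ge m_j$. Hence
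\begin{equation}\label{eq:point}
(\pi_1-\pi_2)(T_1-T_2)\le0,\quad\pi'\tau(\pi)\ge\min\{m_1,m_2\}.
\end{equation}
The policy commutes with relabelings, so the two non-trivial left-hand sides of \eqref{eq:ob} are equal. Their sum is non-positive by \eqref{eq:point}. Thus $\pi$ is obedient.

We next show that, in every state,
\begin{equation}\label{eq:loss}
\pi'\tau(\pi)-(f^*)'\tau(f^*)\le\frac{\gamma_d}{2}\big[\min\{m_i,b_j\}-b_i\big]_+.
\end{equation}
This is clear if $\pi=f^*$. Otherwise $f_i^*=q\pi_i$ with $q$ in $[0,1)$, and $T_i\le T_j$ by continuity. Passing from $\pi$ to $f^*$ lowers the total travel time on link $i$ by exactly
$$
\pi_i(1-q)T_i+\pi_iq(1-q^d)(T_i-b_i).
$$
By convexity, it raises the total travel time on link $j$ by at least
\begin{multline*}
\pi_i(1-q)\big(T_j+d(T_j-b_j)\big)\\
\ge\pi_i(1-q)T_i+\pi_iq(1-q^d)[T_i-b_j]_+,
\end{multline*}
where we used $d(1-q)\ge1-q^d$ and $T_j\ge\max\{T_i,b_j\}$. The net saving is at most $\pi_iq(1-q^d)(\min\{T_i,b_j\}-b_i)$. Since $\pi_i\le1/2$ and $T_i\le m_i$, we obtain \eqref{eq:loss}.

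The positive part in \eqref{eq:loss} is the length of the set of $y$ with $b_i\le y<m_i$ and $y<b_j$. Summing over the two possible namings and using the i.i.d.\ assumption,
\begin{align*}
C(\pi)-C^*&\le\gamma_d\int_0^\infty\Prob(b_1\le y<m_1)\,\Prob(y<b_1)\,dy\\
&\le\frac{\gamma_d}4\int_0^\infty\Prob(y<m_1)^2\,dy\\
&=\frac{\gamma_d}4\,\E[\min\{m_1,m_2\}]\le\frac{\gamma_d}4\,C(\pi).
\end{align*}
The second inequality holds because the two probabilities add up to $\Prob(y<m_1)$, and the last one follows from \eqref{eq:point}. Rearranging gives $C(\pi)\le4C^*/(4-\gamma_d)$.
\end{proof}

\begin{remark}
Public signals admit no such bound. Let the two links independently have delay $1$ with probability $\epsilon=2^{-d/2}$, and delay $f_e^d$ otherwise. Then $C^*\le2\epsilon^2+2\epsilon(1-\gamma_d)$. After a public signal, the expected delay of link $e$ is $q_e+(1-q_e)f_e^d$, where $q_e$ is the posterior probability of the constant delay. The equilibrium cost is at least $q_1$ if link $1$ is used, and it equals $1$ otherwise. Every public policy therefore costs at least $\E[q_1]=\epsilon$. Its ratio to $C^*$ is at least $1/(2\epsilon+2(1-\gamma_d))$, which diverges as $d\to\infty$.
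\end{remark}

\section{Conclusion}\label{sec:conclusion}
We determined the worst-case price of anarchy of optimal private recommendations for several classes of a priori equivalent parallel links. The optimality results of \cite{cac} do not extend to slopes that depend on the free-flow delays, even on two i.i.d.\ links. On two affine links with equal expected free-flow delays, however, the relative loss is at most $1/7$, and at most $1/15$ if the links are independent. For i.i.d.\ affine links the worst case increases to the classical value $4/3$ as their number grows.

Two cases remain open. For i.i.d.\ links with $n\ge3$ and $d>1$, we proved \eqref{eq:formula} only as a lower bound. For $n\ge3$ independent affine links that are balanced but not identically distributed, we do not know whether the bound of Theorem~\ref{thm:iid} still holds, because Lemma~\ref{lem:dual} does not apply.

\appendix
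\subsection*{Proof of the upper bound in Theorem \ref{thm:two}}
Fix $p$ in $\Delta$ and use the notation of Section~\ref{sec:cert}. By Lemma~\ref{lem:dual} and Proposition~\ref{prp:cert}, it suffices to satisfy \eqref{eq:cert} with $\gamma=1/4$. Let $\beta=\E[b_1]=\E[b_2]$ and $A=a_1+a_2$. For $\{i,j\}=\{1,2\}$, set
$$
\zeta_j=\Big[p_j-\frac{a_i}{A}\Big]_+=\frac{[r_j-r_i]_+}{A},
$$
with $\zeta_j=0$ if $A=0$. Then $0\le\zeta_j\le p_j$, and $\zeta_j$ is non-decreasing in $a_j$ for fixed $a_i$. Since $\zeta_j=[z_j]_+$ when $A>0$,
$$
A\zeta_j^2=\zeta_j(r_j-r_i),\qquad\rho^2=\E[A\zeta_1^2]+\E[A\zeta_2^2].
$$

For each $j$ we shall construct a random amount of flow $\omega_j$ in $[0,p_j]$, to be moved from link $j$ to link $i$, such that
\begin{align}
\E[A\omega_j^2]&\le\E[A\zeta_j^2],\label{eq:w1}\\
\E[A\zeta_j^2-\omega_j(m_j-m_i)]&\le p_j\E[m_j]/4.\label{eq:w2}
\end{align}
Then $\tilde\pi_j=p_j-\omega_j+\omega_i$ defines a policy. By \eqref{eq:w1} and $\omega_1\omega_2\ge0$, it satisfies $\|\tilde\pi-p\|^2=\E[A(\omega_1-\omega_2)^2]\le\rho^2$. Summing \eqref{eq:w2} over $j$ gives the second condition in \eqref{eq:cert}.

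\emph{Construction.} If $p_j=0$ or $\beta=0$, take $\omega_j=\zeta_j$. The left-hand side of \eqref{eq:w2} is then $\E[\zeta_j(b_i-b_j)]=0$. Otherwise, by continuity there is $y>0$ with $\E[[y-r_j]_+]=\beta$. Let
$$
S=\{r_j\le y\},\qquad t=\min\{r_j/y,1\}.
$$
The choice of $y$ implies $\Prob(S)>0$ and
\begin{gather}
y\le\E[m_j],\qquad\E[t]=1-\beta/y,\label{eq:y1}\\
\E[y-m_j;S]=\beta-\E[b_j;S]=\E[b_j;S^c].\label{eq:y2}
\end{gather}
Let $\E_j$ denote expectation over $\theta_j$ with $\theta_i$ held fixed. By independence, this is the conditional expectation given $\theta_i$. Define
$$
h=\frac{\E_j[\zeta_jt;S]}{\Prob(S)},\qquad
\omega_j=\begin{cases}h&\text{on }S,\\ \zeta_j&\text{on }S^c.\end{cases}
$$
The variable $h$ depends only on $\theta_i$ and lies in $[0,p_j]$. By the monotonicity of $\zeta_j$, we have $h\le\zeta_j$ on $S^c$.

\emph{Proof of \eqref{eq:w1}.} Let $\bar A=a_i+y/p_j$. On $S$ we have $a_j=ty/p_j$, hence $t^2\bar A\le A\le\bar A$. By the Cauchy--Schwarz inequality,
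$$
\E_j[Ah^2;S]\le\bar Ah^2\,\Prob(S)\le\bar A\,\E_j[\zeta_j^2t^2;S]\le\E_j[A\zeta_j^2;S].
$$
On $S^c$ the two integrands in \eqref{eq:w1} coincide.

\emph{Proof of \eqref{eq:w2}.} Let $X=A\zeta_j^2-\omega_j(m_j-m_i)$. On $S$,
$$
r_j-r_i\le t(y-r_i)=tb_i+t(y-m_i).
$$
Multiplying by $\zeta_j$ and using the definition of $h$, we get
$$
\E_j[X;S]\le b_i\,\E_j[\zeta_jt;S]+h\,\E[y-m_j;S].
$$
On $S^c$ we have $t=1$, $\zeta_j\ge h$ and $X=\zeta_j(b_i-b_j)$, so
$$
\E_j[X;S^c]\le b_i\,\E_j[\zeta_jt;S^c]-h\,\E[b_j;S^c].
$$
When we add the two bounds, the terms containing $h$ cancel by \eqref{eq:y2}. Hence $\E_j[X]\le p_jb_i\E[t]$. Averaging over $\theta_i$ and using \eqref{eq:y1},
$$
\E[X]\le p_j\beta\Big(1-\frac\beta y\Big)\le\frac{p_jy}{4}\le\frac{p_j\E[m_j]}{4}.
$$
This proves \eqref{eq:w2} and the theorem.

\end{document}
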